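# Cluster-Based Small-Signal Stability Certificates for Lossy Droop-Controlled Inverter Networks with Angle–Voltage Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local stability certificates for grid-forming inverter networks usually rely on a symmetry of the linearized power flow that is lost when resistive lines carry power. This paper gives a sufficient, cluster-based certificate that does not need this symmetry. It applies to the full linearization of droop-controlled inverters on a static network with heterogeneous $R/X$ ratios, at an operating point with positive synchronizing coefficients. Each cluster checks cycle and path products of gains that measure line asymmetry, and each inverter checks explicit inequalities in one-hop data. For fixed voltage magnitudes, the leading constant of the certificate is optimal. For the coupled model, we determine how the admissible frequency droop scales with the losses, assuming reciprocal lines, a fixed diagonal-dominance margin in the voltage equations, and comparable voltage and frequency time scales. Let $\psi$ bound the relative size of line and shunt conductances, and let a sufficiently small $\vartheta\ge\psi$ bound the tangents of the line angles. The network is then stable if the product of the largest active-power filter time constant, the frequency droop gain and the nodal coupling strength is everywhere below a constant times $(\psi\vartheta)^{-2}$. The constants do not depend on network size or topology, and ring networks show that this order is optimal.

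## 1. Introduction

Grid-forming (GFM) inverters are taking over the regulation of frequency and voltage from synchronous machines. Their inertia and damping are software settings, chosen by many owners, none of whom holds a model of the whole grid. Each owner therefore needs a rule that identifies safe settings from nearby information.

For lossless networks, much is known. There are energy-based conditions [2], local conditions that retain angle–voltage coupling [3], [5], an exact criterion [4], and scale-free design rules for frequency control [6]. The conditions of [3] extend to a common $R/X$ ratio when the droop laws are rotated accordingly. Rathnayake and Geng [1] made the resolution of a certificate a design variable by splitting a cyclic small-gain condition into tests for individual clusters. They neglect losses and angle–voltage coupling, and in their model every positive frequency droop gain is admissible.

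With losses, that conclusion fails and the theory is less complete. Multipliers for given components can be found numerically [7], and matrix-phase conditions exist for asymmetric Laplacians [8]. Other results concern overdamped machines [9] or expand in the losses [10]. For fixed voltage magnitudes, Gholami and Sun [12], building on Skar [11], proved stability under $2\tau_{\mathrm P_i}k_{\mathrm P_i}\ell_i\le1$. Here $\tau_{\mathrm P_i}$ is the filter time constant, $k_{\mathrm P_i}$ the frequency droop gain, and $\ell_i$ the sum of the synchronizing coefficients $H_{ik}$ at node $i$. This condition does not relax as the losses vanish.

If the time constants are also identical, stability depends only on the spectrum of a Markov generator. The spectral ellipse conjectured by Uhl and Seifert [13], and established by Kolchinsky, Ohga and Ito [14], then yields a condition that is quadratic in the asymmetry around cycles. This is the earlier result closest to ours in spirit. It involves network-wide maxima, and the modal reduction behind its use is unavailable when time constants differ or voltages move.

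This paper asks how much frequency droop a lossy, coupled network tolerates, and whether clusters can verify this separately. There are three results.

1. Theorem 1 is an explicit sufficient certificate for the coupled model with positive synchronizing coefficients, valid for every partition. It needs no common $R/X$ ratio, no reciprocity and no decoupling approximation.
2. Theorem 2 treats fixed voltage magnitudes and heterogeneous time constants. For equal time constants, its node-level form replaces $\ell_i$ in the condition of [12] by $\sum_k(\sqrt{H_{ik}}-\sqrt{H_{ki}})^2$. Its cluster form has the optimal leading constant (Proposition 1).
3. Theorem 3 shows that the worst-case limit on $\tau_{\mathrm P}k_{\mathrm P}\ell$ in the coupled model has order exactly $(\psi\vartheta)^{-2}$, uniformly over networks. Here $\psi\le\vartheta$ are small bounds on relative conductances and line angles. The theorem assumes reciprocal lines, a fixed voltage margin and comparable time scales.

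The main obstacle is the rotational mode. Suppose that $Me=0$ and that a multiplier $W$ satisfies $WM+M^\top W^\top\succeq0$. Then $e^\top WM=0$. A multiplier at zero frequency must therefore contain a left null vector of the network equations, which in a lossy network depends on all of the data.

Our proof uses such a vector without computing it. We interpolate geometrically between stationary weights and weights supplied by the cycle condition, with an exponent that depends on frequency. A convexity inequality removes the unknown weights from the final estimate, and a fixed-point argument handles the voltage coupling. The cluster decomposition is that of [1]. The scalar factor in the multiplier is of Popov type, as in [6]. The use of fractional powers is related to $L^p$ sector estimates for Markov generators [15].

Section 2 presents the model and Section 3 the certificate. Section 4 contains the sharpness results, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the Appendix.

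## 2. Modeling and Linearization

### 2.1 Network and Node Model

*Notation:* The imaginary unit is $\mathrm j$, and $x^*$ is the complex conjugate of $x$. The network is a connected undirected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and neighbor sets $\mathcal N_i$. A sum $\sum_k$ at node $i$ runs over $\mathcal N_i$. The sum $\sum_{i,k}$ runs over ordered pairs of neighbors, and $\sum_{\{i,k\}}$ over edges. A maximum over the empty set is zero.

We use the model and sign conventions of [1], [2], with conductances retained. Let $Y_{ik}=G_{ik}+\mathrm jB_{ik}$ be the coupling admittances, and let $G_{ii},B_{ii}$ include the incident lines and any shunts. With $\phi_{ik}=\phi_i-\phi_k$, the injections are

$$
\begin{aligned}
P_i&=G_{ii}V_i^2-\sum_kV_iV_k(G_{ik}\cos\phi_{ik}+B_{ik}\sin\phi_{ik}),\\
Q_i&=-B_{ii}V_i^2-\sum_kV_iV_k(G_{ik}\sin\phi_{ik}-B_{ik}\cos\phi_{ik}).
\end{aligned}\tag{1}
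$$

Every node is a droop-controlled GFM inverter with positive gains and time constants:

$$
\begin{aligned}
\tau_{\mathrm P_i}\ddot\phi_i+\dot\phi_i&=\omega^{\rm d}-k_{\mathrm P_i}(P_i-P_i^{\rm d}),\\
\tau_{\mathrm Q_i}\dot V_i+V_i&=V_i^{\rm d}-k_{\mathrm Q_i}(Q_i-Q_i^{\rm d}).
\end{aligned}\tag{2}
$$

**Assumption 1 (Operating point).** System (1), (2) has a synchronized solution with constant angle differences $\theta_{ik}$ and voltages $V_i^{\rm s}>0$. The coefficients

$$
\begin{aligned}
H_{ik}&:=V_i^{\rm s}V_k^{\rm s}(-B_{ik}\cos\theta_{ik}+G_{ik}\sin\theta_{ik}),\\
N_{ik}&:=V_i^{\rm s}V_k^{\rm s}(-B_{ik}\sin\theta_{ik}-G_{ik}\cos\theta_{ik})
\end{aligned}\tag{3}
$$

satisfy $H_{ik}>0$ for all $i\in\mathcal V$ and $k\in\mathcal N_i$.

For a line of impedance $R+\mathrm jX$, positivity in both directions means $|\theta_{ik}|<\arctan(X/R)$. The same requirement appears in [12].

### 2.2 Linearization

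Let $x_i$ be the angle deviation and $y_i$ the relative voltage deviation at node $i$. Define

$$
\begin{aligned}
\ell_i&:=\sum_kH_{ik},& p_i&:=2G_{ii}(V_i^{\rm s})^2+\sum_kN_{ik},\\
m_i&:=\frac{\tau_{\mathrm Q_i}V_i^{\rm s}}{k_{\mathrm Q_i}},& q_i&:=\frac{V_i^{\rm s}}{k_{\mathrm Q_i}}-2B_{ii}(V_i^{\rm s})^2-\ell_i .
\end{aligned}\tag{4}
$$

Since $\partial N_{ik}/\partial\theta_{ik}=H_{ik}$ and $\partial H_{ik}/\partial\theta_{ik}=-N_{ik}$, the linearization is

$$
\frac{\tau_{\mathrm P_i}\ddot x_i+\dot x_i}{k_{\mathrm P_i}}+\sum_kH_{ik}(x_i-x_k)+p_iy_i+\sum_kN_{ik}y_k=0,\tag{5}
$$

$$
m_i\dot y_i+q_iy_i-\sum_kH_{ik}y_k+\sum_kN_{ik}(x_i-x_k)=0.\tag{6}
$$

A common shift of all angles produces an eigenvalue at zero. We call the operating point *stable* if this eigenvalue is algebraically simple and all others have negative real part. Equivalently, the linearization is exponentially stable when angles are measured from a reference node.

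## 3. Cluster-Based Stability Criterion

The first ingredient measures how far the coefficients $H_{ik}$ are from being symmetric.

**Definition 1 (Asymmetry gains and cluster indices).** Assign a *tolerance* $g_{ik}=g_{ki}\ge0$ to each edge, and set

$$
\gamma_{ik}:=\sqrt{H_{ik}/H_{ki}}\;e^{-g_{ik}},\qquad k\in\mathcal N_i .\tag{7}
$$

The gain of a walk $(i_0,\dots,i_l)$ is $\gamma_{i_0i_1}\cdots\gamma_{i_{l-1}i_l}$. Let $\{\mathcal A_\alpha\}$ be a partition of $\mathcal V$. A *boundary node* is one with a neighbor in another cluster.

- The intra-cluster index $\mathcal C_\alpha$ is the largest gain of a simple directed cycle in $\mathcal A_\alpha$.
- The inter-cluster index $\Omega_\alpha$ is the largest gain of a simple path that starts at a boundary node of $\mathcal A_\alpha$ and leaves $\mathcal A_\alpha$ at its last step only.

The second ingredient measures whether each node has enough damping for the tolerances on its lines.

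**Definition 2 (Node index).** Fix constants $T,\lambda>0$, $\Gamma\in(0,\frac12)$ and $\varepsilon,\rho\ge0$, common to all nodes, and put $\sigma:=\varepsilon\rho$. Require, for all ordered pairs of neighbors,

$$
|N_{ik}|\le\varepsilon H_{ik},\qquad \tanh g_{ik}+\sigma\le1-2\Gamma .\tag{8}
$$

Define

$$
\begin{aligned}
\Lambda_i&:=\max\Big\{\frac{1+\sigma}{1-\sigma}\,\ell_i,\ \sum_kH_{ik}e^{2g_{ik}}\Big\},\qquad
\rho_i:=\frac{|p_i|+(\varepsilon+\rho)\Lambda_i}{q_i},\\
\Sigma_i&:=2\sum_k\sqrt{H_{ik}H_{ki}}\,\big(\cosh g_{ik}+\sigma\sinh g_{ik}-\sqrt{1-\sigma^2}\big),
\end{aligned}\tag{9}
$$

$$
\Delta_i:=\lambda\Big(1-\frac{\Lambda_i}{q_i}\Big)\min\Big\{q_i,\frac{m_i}T\Big\}-\frac{(1+\lambda)\big[(\varepsilon+\rho)^2\Lambda_i+\lambda\varepsilon^2\ell_i\big]}{2\Gamma(1-\sigma)} .\tag{10}
$$

When $q_i>\Lambda_i$ and $\Delta_i>0$, the *node index* is

$$
\Xi_i:=\frac{\tau_{\mathrm P_i}}T+\frac{Tk_{\mathrm P_i}\Sigma_i}{2(1-\Gamma)}+\frac{k_{\mathrm P_i}\rho_i^2m_i^2}{4T\Delta_i}.\tag{11}
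$$

### 3.1 Cluster-Based Stability Certification

**Theorem 1 (Cluster-based criterion for the lossy coupled model).** *Let Assumption 1 hold, and choose a partition, tolerances and constants as in Definitions 1 and 2. Suppose that every cluster satisfies*

$$
\mathcal C_\alpha\le1,\qquad\Omega_\alpha\le1,\tag{12}
$$

*and that every node satisfies*

$$
q_i>\Lambda_i,\qquad\rho_i\le\rho,\qquad\Delta_i>0,\qquad\Xi_i<1 .\tag{13}
$$

*Then the operating point of (1), (2) is stable.*

The proof is given in the Appendix.

Condition (12) uses only the lines inside a cluster and its tie lines. It does not require enumerating cycles. With arc lengths $-\ln\gamma_{ik}$, it amounts to negative-cycle detection followed by a shortest-path computation. Condition (13) uses the parameters of one inverter, its incident admittances and its neighbors' voltage phasors. The five common constants can be published in advance, as in a grid code.

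### 3.2 Decentralized Stability Certification

For singleton clusters, (12) says that every $\gamma_{ik}$ is at most one. Taking the smallest such tolerances gives the following test.

**Corollary 1 (Decentralized criterion).** *Let Assumption 1 hold and set $g_{ik}=\frac12|\ln(H_{ik}/H_{ki})|$. If (8) and (13) hold, the operating point is stable.*

### 3.3 Interpretation of the Indices

For a reciprocal line,

$$
\tfrac12\ln(H_{ik}/H_{ki})=\operatorname{artanh}\big((R/X)\tan\theta_{ik}\big).
$$

Asymmetry therefore needs both resistance and an angle difference. With singleton clusters, each line must carry a tolerance equal to its own asymmetry. With a single cluster, (12) only asks that the signed asymmetry around each cycle be at most the sum of the tolerances on it. Larger clusters thus let asymmetries cancel or be spread over several lines. On a tree treated as one cluster, all tolerances may be zero.

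In (13), $q_i>\Lambda_i$ strengthens the diagonal dominance $q_i>\ell_i$ of (6), which is the counterpart of the decentralized voltage test in [1]. The inequality $\rho_i\le\rho$ limits the static angle–voltage coupling, and $\Delta_i>0$ limits the dynamic coupling. Only $\Xi_i<1$ involves the frequency droop. For small arguments,

$$
\Sigma_i\approx\sum_k\sqrt{H_{ik}H_{ki}}\,(g_{ik}+\sigma)^2,
$$

so voltage coupling acts like an additional asymmetry $\sigma$ on each line.

Theorem 1 treats $\sigma$ by a worst-case bound. It therefore restricts $k_{\mathrm P_i}$ even on a loaded lossless network, where [3], [4] give better conditions. Theorem 3 removes this defect for small line angles.

## 4. Sharp Limits on the Frequency Droop

### 4.1 Fixed Voltage Magnitudes

If the voltage magnitudes are held constant, (5) becomes the linearized swing model with transfer conductances:

$$
\tau_{\mathrm P_i}\ddot x_i+\dot x_i+k_{\mathrm P_i}\sum_kH_{ik}(x_i-x_k)=0 .\tag{14}
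$$

**Theorem 2 (Fixed voltage magnitudes).** *Let Assumption 1 and (12) hold. If, for some $T>0$,*

$$
\frac{\tau_{\mathrm P_i}}T+Tk_{\mathrm P_i}\sum_k\sqrt{H_{ik}H_{ki}}\,(\cosh g_{ik}-1)<1,\qquad i\in\mathcal V,\tag{15}
$$

*then (14) is stable. In particular, with $\bar\tau:=\max_i\tau_{\mathrm P_i}$, it is stable whenever*

$$
2\bar\tau k_{\mathrm P_i}\sum_k\big(\sqrt{H_{ik}}-\sqrt{H_{ki}}\big)^2<1,\qquad i\in\mathcal V .\tag{16}
$$

To test sharpness, take $\psi,\vartheta>0$ with $\psi\vartheta<1$, and define $g$ by $\tanh2g=\psi\vartheta$. The *alternating ring* has an even number $n\ge4$ of nodes, unit voltages, no shunts, and common parameters $\tau,k_{\mathrm P}$. Odd nodes have angle $\arctan\vartheta$ and even nodes have angle zero. The lines $\{2l-1,2l\}$ have $R/X=\psi$, and the lines $\{2l,2l+1\}$ are lossless. The susceptances are scaled so that

$$
H_{2l-1,2l}=e^{2g},\qquad H_{2l,2l-1}=e^{-2g},\qquad H_{2l,2l+1}=H_{2l+1,2l}=1 .
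$$

The setpoints equal the resulting voltages and injections, so this is an operating point for all gains.

**Proposition 1 (Sharpness).** *On the alternating ring with clusters $\{2l-1,2l\}$, Theorem 2 certifies (14) for every $n$ if*

$$
\tau k_{\mathrm P}<\frac1{8(\cosh g-1)} .\tag{17}
$$

*For all sufficiently large $n$, (14) has an eigenvalue with positive real part if*

$$
\tau k_{\mathrm P}>\frac{1+\tanh^4g}{4\tanh^2g}.\tag{18}
$$

*The ratio of the two bounds tends to one as $g\to0$. Hence the second term of (15) cannot be multiplied by any constant smaller than one.*

**Proof.** Give every line the tolerance $g$. Each cluster has $\mathcal C_\alpha=e^{-2g}$. Its exiting paths have gains $1$, $e^{-g}$, $e^{-g}$ and $e^{-4g}$. Thus (12) holds, and (15) with $T=2\tau$ is (17).

Next, consider vectors that are multiplied by $e^{\mathrm j\varphi}$ from one cluster to the next, where $\varphi=4\pi/n$. On them, the Laplacian in (14) acts as

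$$
\begin{bmatrix}1+e^{2g}&-e^{2g}-e^{-\mathrm j\varphi}\\-e^{-2g}-e^{\mathrm j\varphi}&1+e^{-2g}\end{bmatrix}.
$$

This matrix has trace $4\cosh^2g$ and determinant $2\cosh2g-2\cosh(2g+\mathrm j\varphi)$. With $\delta=\tanh g$, its small eigenvalue is

$$
\mu=-\mathrm j\delta\varphi+\tfrac14(1+\delta^4)\varphi^2+O(\varphi^3).
$$

The small root of $\tau s^2+s+k_{\mathrm P}\mu=0$ is $s=-k_{\mathrm P}\mu-\tau k_{\mathrm P}^2\mu^2+O(\varphi^3)$. Therefore

$$
\operatorname{Re}s=k_{\mathrm P}\varphi^2\big[\tau k_{\mathrm P}\delta^2-\tfrac14(1+\delta^4)\big]+O(\varphi^3),
$$

which is positive for large $n$ under (18). Both bounds are asymptotic to $1/(4g^2)$. $\square$

### 4.2 The Fully Coupled Model

The thresholds in Proposition 1 are asymptotic to $(\psi\vartheta)^{-2}$. The next theorem shows that the same order governs the coupled model.

**Theorem 3 (Optimal scaling with losses and line angles).** *For every $K\ge2$ there is a constant $c_K\in(0,\frac12]$, depending only on $K$, with the following property. Let $0\le\psi\le\vartheta$ and $\vartheta>0$. Consider networks that satisfy Assumption 1 and, at every node and line,*

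- *(a) $Y_{ik}=Y_{ki}$, $B_{ik}<0$, $|G_{ik}|\le\psi|B_{ik}|$, $|G_{ii}|(V_i^{\rm s})^2\le K\psi\ell_i$ and $|\theta_{ik}|\le\arctan\vartheta$;*
- *(b) $q_i\ge(1+1/K)\,\ell_i$;*
- *(c) $1/K\le\bar\tau q_i/m_i\le K$, where $\bar\tau=\max_i\tau_{\mathrm P_i}$.*

*Put $L:=\max_i\bar\tau k_{\mathrm P_i}\ell_i$.*

*(i) If $\vartheta\le c_K$ and $L\psi^2\vartheta^2\le c_K$, the operating point of (1), (2) is stable.*

*(ii) For all $0<\psi\le\vartheta\le\frac12$, there is such a network with $L\psi^2\vartheta^2\le3$ whose linearization has an eigenvalue with positive real part.*

Condition (b) is a fixed margin in the voltage test. It does not require $k_{\mathrm Q_i}\ell_i$ to be small. Condition (c) compares the local voltage time constant $m_i/q_i$ with $\bar\tau$. No bound is placed on the number of nodes, their degrees, or the ratios between line strengths. For $\psi=0$, part (i) leaves the frequency droop gains unrestricted.

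## 5. Numerical Examples

All values below are evaluations of the closed-form conditions.

### 5.1 Alternating Ring

Take $\psi=0.2$ and line angles of $10^\circ$, so that $g\approx0.01764$. For fixed voltage magnitudes, the thresholds are as follows.

| Test | Threshold on $\tau k_{\mathrm P}$ |
|---|---|
| Node condition of [12] | 0.246 |
| Theorem 2, singleton clusters | 401.7 |
| Ellipse of [13], [14], using network-wide data | 789.4 |
| Theorem 2, two-node clusters | 803.4 |
| Instability of long rings, from (18) | 803.6 |

Two-node clusters recover almost the whole range in which rings of all lengths are stable.

### 5.2 A Class of Coupled Networks

Consider any connected network with reciprocal inductive lines, no shunts and unit operating voltages, such that

$$
0\le R/X\le0.2,\qquad|\theta_{ik}|\le10^\circ,\qquad\sum_k|B_{ik}|\le5,\qquad k_{\mathrm Q_i}\le0.02 .
$$

Let $\tau_{\mathrm P_i}=\tau_{\mathrm Q_i}=\tau$. Then

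$$
\ell_i\le5.1,\qquad |p_i|\le1.9,\qquad q_i\ge50,\qquad 50\tau\le m_i\le\tau q_i .
$$

Use singleton clusters with $g_{ik}=0.036$, and choose $\varepsilon=0.4$, $\rho=0.1$, $\Gamma=0.4$, $\lambda=9$ and $T=2\tau$. Conditions (8) and (12) hold, and

$$
\Lambda_i\le5.53,\qquad\rho_iq_i\le4.67,\qquad\Sigma_i\le0.029,\qquad\Delta_i\ge86 .
$$

Hence $\rho_i\le\rho$ and $\Xi_i\le\frac12+0.081\,\tau k_{\mathrm P_i}$. Every network in this class is therefore stable if $\tau k_{\mathrm P_i}\le6$ at each node. For the same line data and fixed voltages, the condition of [12] guarantees about $\tau k_{\mathrm P_i}\le0.098$. With a 5% droop at 50 Hz, these limits correspond to $\tau\approx0.38$ s and $\tau\approx6$ ms.

## 6. Conclusions

Cycle and path tests at a chosen resolution can certify the lossy, coupled droop model, once the gains are taken to measure line asymmetry. For fixed voltage magnitudes, the resulting damping requirement has the optimal leading constant. Under the hypotheses of Theorem 3, the unrestricted frequency droop of the lossless model is replaced by a limit of order $(\psi\vartheta)^{-2}$, whatever the size of the network.

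The results concern static lines, the droop laws (2) and a given operating point. They do not give a decay rate independent of network size, and the constant $c_K$ has not been optimized.

## 7. Appendix (Proofs of Theorems 1–3)

### 7.1 Auxiliary Definitions and Results

The first lemma combines the cycle decomposition of [1] with the usual construction of shortest-path potentials.

**Lemma 1 (Weights from the cluster conditions).** *If (12) holds, there are $v_i>0$ such that*

$$
\Big|\tfrac12\ln\frac{v_iH_{ik}}{v_kH_{ki}}\Big|\le g_{ik},\qquad\{i,k\}\in\mathcal E .\tag{19}
$$

**Proof.** A simple cycle either lies in one cluster or splits into paths of the kind counted by the indices $\Omega_\alpha$. In both cases its gain is at most one.

Let $u_i$ be the largest gain of a walk starting at $i$, where the empty walk has gain one. Removing a cycle does not decrease the gain of a walk, so this maximum exists. We have $u_i\ge\gamma_{ik}u_k$. With $v_i=u_i^{-2}$, this reads $v_iH_{ik}\le e^{2g_{ik}}v_kH_{ki}$. Exchanging $i$ and $k$ gives (19). $\square$

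Let $h_{ik}>0$ be given for all ordered pairs of neighbors. By the Perron–Frobenius theorem, there is a unique positive vector $\pi$ with unit sum such that

$$
\pi_i\sum_kh_{ik}=\sum_k\pi_kh_{ki},\tag{20}
$$

and it depends continuously on $h$. For a positive vector $v$ and a number $\kappa\ge0$, define the *interpolated weights*

$$
w_i:=(\pi_iv_i^{\kappa})^{1/(1+\kappa)} .\tag{21}
$$

For any positive weights $w$, put $F_{ik}:=w_ih_{ik}$ and $a_{ik}:=\frac12\ln\frac{v_ih_{ik}}{v_kh_{ki}}$. For $\xi\ge0$ and $x\in\mathbb C^n$, define

$$
\begin{aligned}
\mathsf A&:=\operatorname{Re}\Big[(1-\mathrm j\xi)\sum_{i,k}F_{ik}x_i^*(x_i-x_k)\Big],&
\mathsf D&:=\sum_{i,k}F_{ik}|x_i-x_k|^2,\\
\mathsf S&:=2\sum_{i,k}w_i|x_i|^2\sqrt{h_{ik}h_{ki}}\,(\cosh a_{ik}-1),&
\mathsf J&:=\sum_{\{i,k\}}\big(\sqrt{F_{ik}}-\sqrt{F_{ki}}\big)^2|x_i||x_k| .
\end{aligned}
$$

The next estimate is the central step. In its error term $\mathsf S$, the coefficient of $w_i|x_i|^2$ does not involve $\pi$.

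**Lemma 2 (Interpolation inequality).** *Let $\Gamma\in[0,\frac12]$ satisfy $\tanh|a_{ik}|\le1-2\Gamma$ on every edge, and let $w$ be given by (21). Then*

$$
\mathsf A\ge\frac\Gamma2\mathsf D+\Big(\kappa-\frac{\xi^2}{1-\Gamma}\Big)\mathsf J-\frac\kappa2\mathsf S .\tag{22}
$$

**Proof.** By (20), the coefficient of $|x_i|^2$ in $\mathsf A$ equals

$$
\frac12\sum_k\Big(F_{ik}+w_i\frac{\pi_k}{\pi_i}h_{ki}\Big).
$$

We use this expression to distribute $\mathsf A$ over the edges.

Fix an edge and write $F_{ik}=fe^b$ and $F_{ki}=fe^{-b}$, naming the endpoints so that $b\ge0$. Put

$$
a=a_{ik},\qquad\beta=\tanh b,\qquad d=\kappa(a-b),\qquad\zeta=1-\Gamma .
$$

Since $\pi_i=w_i^{1+\kappa}v_i^{-\kappa}$, we have $w_i\pi_kh_{ki}/\pi_i=F_{ki}e^{2d}$ and $w_k\pi_ih_{ik}/\pi_k=F_{ik}e^{-2d}$. The contribution of the edge to $\mathsf A-\frac\Gamma2\mathsf D$ is therefore

$$
f\cosh b\,\Big(\alpha_1|x_i|^2+\alpha_2|x_k|^2-2\operatorname{Re}\big[(\zeta-\mathrm j\xi\beta)x_i^*x_k\big]\Big),\tag{23}
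$$

where

$$
\alpha_1=\Big(\frac{1+\beta}2-\Gamma\Big)+\frac{1-\beta}2e^{2d},\qquad
\alpha_2=\Big(\frac{1-\beta}2-\Gamma\Big)+\frac{1+\beta}2e^{-2d}.
$$

We claim that $\alpha_1,\alpha_2>0$ and $\sqrt{\alpha_1\alpha_2}\ge\zeta-\beta d$.

*Case 1: $d\le0$.* Here $\alpha_2\ge\zeta>0$. Expanding the product gives

$$
\alpha_1\alpha_2=\zeta^2-\zeta\beta\sinh2d+(1-2\Gamma+\beta^2)\sinh^2d\ge(\zeta+\beta|d|)^2,
$$

which proves the claim.

*Case 2: $d>0$.* Here $0\le b<a$, so $\beta\le1-2\Gamma$. Both parentheses in $\alpha_1,\alpha_2$ are then nonnegative. The weighted arithmetic–geometric mean inequality gives

$$
\alpha_1\ge\zeta e^{(1-\beta)d/\zeta},\qquad\alpha_2\ge\zeta e^{-(1+\beta)d/\zeta}.
$$

Thus $\sqrt{\alpha_1\alpha_2}\ge\zeta e^{-\beta d/\zeta}\ge\zeta-\beta d$.

By the claim and the bound $|\zeta-\mathrm j\xi\beta|\le\zeta+\xi^2\beta^2/(2\zeta)$, expression (23) is at least

$$
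-2f|x_i||x_k|\Big[\kappa(a-b)\sinh b+\frac{\xi^2}{\zeta}\,\frac{\sinh^2b}{2\cosh b}\Big].
$$

Convexity gives $(a-b)\sinh b\le\cosh a-\cosh b$. Also, $\sinh^2b/(2\cosh b)\le\cosh b-1$. Hence (23) is at least

$$
2f|x_i||x_k|\Big[\Big(\kappa-\frac{\xi^2}\zeta\Big)(\cosh b-1)-\kappa(\cosh a-1)\Big].
$$

Finally, $2f(\cosh b-1)=(\sqrt{F_{ik}}-\sqrt{F_{ki}})^2$, and

$$
2f|x_i||x_k|\le\sqrt{h_{ik}h_{ki}}\,(w_i|x_i|^2+w_k|x_k|^2).
$$

Summing over the edges proves (22). $\square$

To treat the voltages, we add a multiple $r_i$ of (6) to (5). The multiples are chosen so that the static voltage terms pair only with angle differences.

**Definition 3 (Admissible pair).** A pair of real vectors $(w,r)$ is *admissible* if, for all $i$, we have $w_i>0$, $|r_i|\le\rho$, and

$$
\sum_kw_kH_{ki}\le\Lambda_iw_i,\tag{24}
$$

$$
w_i(p_i+r_iq_i)+\sum_kw_k(N_{ki}-r_kH_{ki})=0 .\tag{25}
$$

For any $r$ with $|r_i|\le\rho$, we set $h_{ik}:=H_{ik}+r_iN_{ik}$, so that

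$$
(1-\sigma)H_{ik}\le h_{ik}\le(1+\sigma)H_{ik}.
$$

If $q_i>0$, an admissible pair satisfies $|r_i|\le\rho_i$. Moreover, (24), the bound $\ell_i\le\Lambda_i$ and $2z_iz_k\le z_i^2+z_k^2$ give

$$
\sum_{i,k}w_iH_{ik}z_iz_k\le\sum_i\Lambda_iw_iz_i^2,\qquad z\in\mathbb R^n.\tag{26}
$$

**Lemma 3 (Existence).** *Suppose that (8) and (19) hold, and that $q_i>0$ and $\rho_i\le\rho$ for all $i$. For every $\kappa\ge0$, there is an admissible pair $(w,r)$ in which $w$ is the interpolated weight (21) of $h_{ik}=H_{ik}+r_iN_{ik}$.*

**Proof.** For $r\in[-\rho,\rho]^n$, construct $h$, $\pi$ and $w$. By (20) and (19),

$$
\sum_k\frac{\pi_k}{\pi_i}H_{ki}\le\frac{1+\sigma}{1-\sigma}\ell_i,\qquad
\sum_k\frac{v_k}{v_i}H_{ki}\le\sum_kH_{ik}e^{2g_{ik}} .
$$

The ratio $w_k/w_i$ is a weighted geometric mean of $\pi_k/\pi_i$ and $v_k/v_i$. Bounding it by the corresponding arithmetic mean gives (24).

Now define

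$$
r_i^+:=-\frac1{q_i}\Big[p_i+\sum_k\frac{w_k}{w_i}(N_{ki}-r_kH_{ki})\Big].
$$

The map $r\mapsto r^+$ is continuous, and (24) gives $|r_i^+|\le\rho_i\le\rho$. By Brouwer's theorem it has a fixed point, which satisfies (25). $\square$

Put $Z_i(s):=(\tau_{\mathrm P_i}s^2+s)/k_{\mathrm P_i}$. For a parameter $\nu\ge0$, consider

$$
(Z_i(s)+\nu)x_i+\sum_kH_{ik}(x_i-x_k)+p_iy_i+\sum_kN_{ik}y_k=0,\tag{27}
$$

$$
(m_is+q_i)y_i-\sum_kH_{ik}y_k+\sum_kN_{ik}(x_i-x_k)=0.\tag{28}
$$

Let $M_\nu(s)$ be the matrix of this system. Its determinant has degree $3n$, with a leading coefficient independent of $\nu$. For $\nu=0$, it is a nonzero multiple of the characteristic polynomial of (5), (6).

**Lemma 4 (Energy inequality).** *Suppose that (8) holds and that $q_i>\Lambda_i$ for all $i$. Let $(x,y)$ solve (27), (28) at $s=\mathrm j\omega$ with $\omega\ge0$. Put $\xi=T\omega$ and $z_i=\sqrt{1+\xi^2}\,|y_i|$. Then every admissible pair satisfies*

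$$
0\ge\mathsf A-\frac\Gamma2\mathsf D+\sum_iw_i\Big[\Big(\nu+\frac{T-\tau_{\mathrm P_i}}{k_{\mathrm P_i}}\omega^2\Big)|x_i|^2-|r_i|m_i\omega|x_i|z_i+\Delta_iz_i^2\Big].\tag{29}
$$

**Proof.** Add $r_i$ times (28) to (27), multiply by $w_ix_i^*$, and sum over $i$. By (25), the voltage terms that do not contain $s$ add up to

$$
\sum_{i,k}w_i(N_{ik}-r_iH_{ik})(x_i-x_k)^*y_k .
$$

Multiply the sum of the equations by $1-\mathrm j\xi$ and take real parts. This gives

$$
\begin{aligned}
&\mathsf A+\sum_iw_i\Big[\Big(\nu+\frac{T-\tau_{\mathrm P_i}}{k_{\mathrm P_i}}\omega^2\Big)|x_i|^2-|r_i|m_i\omega|x_i|z_i\Big]\\
&\qquad\le(\varepsilon+\rho)\sum_{i,k}w_iH_{ik}|x_i-x_k|z_k .
\end{aligned}\tag{30}
$$

Next, (28) implies

$$
|q_i+\mathrm jm_i\omega||y_i|\le\sum_kH_{ik}|y_k|+\varepsilon\sum_kH_{ik}|x_i-x_k| .
$$

Multiply by $w_iz_i$, sum over $i$, and apply (26). Since

$$
|q_i+\mathrm jm_i\omega|-\Lambda_i\ge\Big(1-\frac{\Lambda_i}{q_i}\Big)\min\Big\{q_i,\frac{m_i}T\Big\}\sqrt{1+\xi^2},
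$$

we obtain

$$
\sum_iw_i\Big(1-\frac{\Lambda_i}{q_i}\Big)\min\Big\{q_i,\frac{m_i}T\Big\}z_i^2\le\varepsilon\sum_{i,k}w_iH_{ik}|x_i-x_k|z_i .\tag{31}
$$

Add $\lambda$ times (31) to (30). By the inequalities of Young and Cauchy–Schwarz, and since $(1-\sigma)H_{ik}\le h_{ik}$, the resulting right side is at most

$$
\frac\Gamma2\mathsf D+\frac{1+\lambda}{2\Gamma(1-\sigma)}\sum_{i,k}w_iH_{ik}\big[(\varepsilon+\rho)^2z_k^2+\lambda\varepsilon^2z_i^2\big].
$$

Applying (24) to the terms in $z_k^2$ yields (29). $\square$

**Lemma 5 (From the imaginary axis to stability).** *Suppose that $q_i>\ell_i$ for all $i$, and that the following hold.*

1. *For all $\nu,\omega\ge0$, each solution of (27), (28) at $s=\mathrm j\omega$ has $y=0$. It also has $x=0$, unless $\nu=\omega=0$.*
2. *The matrix $M_0(0)$ has a left null vector whose first $n$ entries $w_i$ are positive.*

*Then the operating point is stable. The same statement holds for (14) after deleting $y$, equation (28) and the condition on $q_i$.*

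**Proof.** Let $(x,y)\ne0$ be a solution with $\operatorname{Re}s\ge0$. Diagonal dominance in (28) gives $\|y\|_\infty\le C\|x\|_\infty$. At a node where $|x_i|$ is largest, (27) then gives $|Z_i(s)+\nu|\le C'$. Here $C$ and $C'$ do not depend on $s$ or $\nu$. Moreover,

$$
|\operatorname{Im}Z_i(s)|\ge\frac{|\operatorname{Im}s|}{k_{\mathrm P_i}},\qquad
\operatorname{Re}Z_i(s)\ge-\frac{\tau_{\mathrm P_i}(\operatorname{Im}s)^2}{k_{\mathrm P_i}} .
$$

The first inequality bounds $\operatorname{Im}s$, and the second then bounds $\nu$. Thus, for large $\nu$, all roots of $\det M_\nu$ lie in the open left half-plane.

By hypothesis 1 and complex conjugation, no root reaches the imaginary axis while $\nu>0$. By continuity and hypothesis 1 again, every nonzero root for $\nu=0$ has negative real part.

At $\nu=s=0$ we have $y=0$, so $\sum_kH_{ik}(x_i-x_k)=0$. The maximum principle shows that $x$ is constant. The kernel of $M_0(0)$ is therefore spanned by $(\mathbf 1,0)$, and the adjugate has rank one. By Jacobi's formula and hypothesis 2, the derivative of $\det M_0$ at zero is a nonzero multiple of $\sum_iw_i/k_{\mathrm P_i}>0$. The root at zero is simple. The same argument applies to (14). $\square$

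Whenever Lemma 3 applies, hypothesis 2 holds. Indeed, $\kappa=0$ gives $w=\pi$, and then (20) and (25) say that $\big((w_i)_i,(w_ir_i)_i\big)$ is a left null vector of $M_0(0)$.

### 7.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take $v$ from Lemma 1. Fix $\nu,\omega\ge0$, put $\xi=T\omega$, and take the pair of Lemma 3 with $\kappa=\xi^2/(1-\Gamma)$.

By (19), $|a_{ik}|\le g_{ik}+\operatorname{artanh}\sigma$. Hence (8) gives $\tanh|a_{ik}|\le1-2\Gamma$, and Lemma 2 applies.

Let $a^0=\frac12\ln\frac{v_iH_{ik}}{v_kH_{ki}}$, and write $h_{ik}=(1+\sigma_1)H_{ik}$ and $h_{ki}=(1+\sigma_2)H_{ki}$. Then

$$
2\sqrt{h_{ik}h_{ki}}\,(\cosh a_{ik}-1)=\sqrt{H_{ik}H_{ki}}\,\big(\sqrt{1+\sigma_1}\,e^{a^0/2}-\sqrt{1+\sigma_2}\,e^{-a^0/2}\big)^2 .
$$

Since $|a^0|\le g_{ik}$ and $|\sigma_1|,|\sigma_2|\le\sigma$, the square is at most

$$
2\big(\cosh g_{ik}+\sigma\sinh g_{ik}-\sqrt{1-\sigma^2}\big).
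$$

Therefore $\mathsf S\le\sum_iw_i\Sigma_i|x_i|^2$. Combining (22), (29) and $|r_i|\le\rho_i$ shows that every solution at $s=\mathrm j\omega$ satisfies

$$
0\ge\sum_iw_i\Big[\nu|x_i|^2+\Big(\frac{T-\tau_{\mathrm P_i}}{k_{\mathrm P_i}}-\frac{T^2\Sigma_i}{2(1-\Gamma)}\Big)\omega^2|x_i|^2-\rho_im_i\omega|x_i|z_i+\Delta_iz_i^2\Big].
$$

The conditions $\Delta_i>0$ and $\Xi_i<1$ say exactly that the last three terms form a positive definite quadratic form in $(\omega|x_i|,z_i)$. This proves hypothesis 1 of Lemma 5, and the theorem follows. $\square$

**Proof of Theorem 2.** Take $h=H$, $\Gamma=0$, $\xi=T\omega$ and $\kappa=\xi^2$, with $v$ from Lemma 1 and $w$ from (21). Delete $y$ from (27), multiply by $(1-\mathrm j\xi)w_ix_i^*$, sum, and take real parts. Lemma 2 gives

$$
0\ge\sum_iw_i|x_i|^2\Big[\nu+\omega^2\Big(\frac{T-\tau_{\mathrm P_i}}{k_{\mathrm P_i}}-T^2\sum_k\sqrt{H_{ik}H_{ki}}\,(\cosh g_{ik}-1)\Big)\Big].
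$$

By (15), $x=0$ unless $\nu=\omega=0$. The vector $\pi$ is a positive left null vector, so Lemma 5 applies. Condition (16) follows by taking singleton clusters, the tolerances of Corollary 1 and $T=2\bar\tau$. $\square$

### 7.3 Proof of Theorem 3

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $K$. In part (i), $\vartheta$ is taken below finitely many thresholds that depend only on $K$. The new step is to bound $r$ in a weighted mean, using the term $\mathsf J$ of Lemma 2.

*Step 1: choice of constants.* Put

$$
p_i^0:=p_i+\sum_kN_{ki}=2G_{ii}(V_i^{\rm s})^2+\sum_k(N_{ik}+N_{ki}).
$$

From (3) and (a),

$$
\begin{gathered}
|N_{ik}|\le3\vartheta H_{ik},\qquad|H_{ik}-H_{ki}|\le3\psi\vartheta H_{ik},\\
|p_i|\le(2K+3)\vartheta\ell_i,\qquad|p_i^0|\le(2K+3)\psi\ell_i .
\end{gathered}
$$

Take $v=\mathbf 1$ and the tolerances of Corollary 1, so that (19) holds. Set

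$$
\varepsilon=3\vartheta,\qquad\rho=(2K+2)(2K+6)\vartheta,\qquad\Gamma=\tfrac14,\qquad T=2\bar\tau .
$$

For small $\vartheta$, condition (8) holds and $\Lambda_i-\ell_i\lesssim\vartheta^2\ell_i$. Then (b) gives

$$
q_i-\Lambda_i\ge\frac{q_i}{2K+2}.\tag{32}
$$

It follows that $\rho(q_i-\Lambda_i)\ge|p_i|+\varepsilon\Lambda_i$, that is, $\rho_i\le\rho$. Lemmas 3 and 4 therefore apply.

By (c) and (32), for $\lambda\ge1$,

$$
\Delta_i\ge\frac{\lambda q_i}{2K(2K+2)}-C\lambda^2\vartheta^2q_i,
$$

where $C$ depends only on $K$. Taking $\lambda$ to be a sufficiently small constant times $\vartheta^{-2}$ gives $\Delta_i\gtrsim\vartheta^{-2}q_i$.

For every admissible pair, the numbers $H_{ik},H_{ki},h_{ik},h_{ki}$ agree within a factor of two, and

$$
|h_{ik}-h_{ki}|\lesssim\vartheta\,(\psi+|r_i|+|r_k|)\,H_{ik}.\tag{33}
$$

*Step 2: reduction to one estimate.* Define

$$
\mathsf X:=\sum_iw_i\ell_i|x_i|^2,\qquad\mathsf R:=\sum_iw_iq_ir_i^2|x_i|^2 .
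$$

By (c), $m_i\omega\le Kq_i\xi/2$. By the definition of $L$,

$$
\frac{(T-\tau_{\mathrm P_i})\,\omega^2}{k_{\mathrm P_i}}\ge\frac{\xi^2\ell_i}{4L}.
$$

Young's inequality in (29) therefore gives, for some $C_1=C_1(K)$,

$$
0\ge\mathsf A-\tfrac18\mathsf D-C_1\xi^2\vartheta^2\mathsf R+\frac{\xi^2}{4L}\mathsf X+\sum_iw_i\big(\nu|x_i|^2+\tfrac12\Delta_iz_i^2\big).\tag{34}
$$

We will find $C_2=C_2(K)$ and, for every $\xi\ge0$, an admissible pair such that

$$
\mathsf A-\tfrac18\mathsf D-C_1\xi^2\vartheta^2\mathsf R\ge-C_2\xi^2\psi^2\vartheta^2\mathsf X .\tag{35}
$$

If $L\psi^2\vartheta^2<1/(4C_2)$, then (34) and (35) imply hypothesis 1 of Lemma 5, and part (i) follows.

*Step 3: the range $\xi\ge1$.* Take $w=\mathbf 1$. Then (24) holds, because $H_{ki}\le e^{2g_{ik}}H_{ik}$. Equation (25) becomes

$$
q_ir_i-\sum_kH_{ki}r_k=-p_i^0 .
$$

By (32), this system is strictly diagonally dominant. Its solution satisfies

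$$
\|r\|_\infty\le(2K+2)(2K+3)\psi\le\rho,
$$

so the pair is admissible. The same equation gives $q_i|r_i|\lesssim\psi\ell_i$, and hence $\mathsf R\lesssim\psi^2\mathsf X$.

Grouping the two terms of each edge, we have

$$
\mathsf A=\tfrac12\mathsf D+\tfrac12\sum_{\{i,k\}}(h_{ik}-h_{ki})\operatorname{Re}\big[(1-\mathrm j\xi)(x_i+x_k)^*(x_i-x_k)\big].
$$

By (33), $|h_{ik}-h_{ki}|\lesssim\psi\vartheta H_{ik}$. Young's inequality and $1+\xi^2\le2\xi^2$ then give

$$
\tfrac18\mathsf D-\mathsf A\lesssim\xi^2\psi^2\vartheta^2\mathsf X .
$$

This proves (35) for $\xi\ge1$.

*Step 4: the range $0\le\xi\le1$.* Take the pair of Lemma 3 with $\kappa=2\xi^2$. Since $|a_{ik}|\lesssim\vartheta^2$, Lemma 2 applies with $\frac13$ in place of $\Gamma$. It gives

$$
\mathsf A\ge\tfrac16\mathsf D+\tfrac12\xi^2\mathsf J-\xi^2\mathsf S,\qquad
\mathsf S=\sum_{i,k}w_i\big(\sqrt{h_{ik}}-\sqrt{h_{ki}}\big)^2|x_i|^2 .\tag{36}
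$$

We will use the elementary bound

$$
|r_k||x_i|\le|r_kx_k|+\rho|x_i-x_k| .\tag{37}
$$

Together with (33) and (24), it yields

$$
\mathsf S\lesssim\vartheta^2\sum_{i,k}w_iH_{ik}(\psi^2+r_i^2+r_k^2)|x_i|^2\lesssim\vartheta^2(\psi^2\mathsf X+\mathsf R+\mathsf D).\tag{38}
$$

To estimate $\mathsf R$, rewrite (25) as

$$
w_iq_ir_i=\sum_kw_kH_{ki}r_k-w_ip_i^0-\sum_k(w_k-w_i)N_{ki}.
$$

Multiply by $r_i|x_i|^2$ and sum over $i$. The left side becomes $\mathsf R$. We bound the three terms on the right in turn.

By (37), (26), (32) and Cauchy–Schwarz with (24), the first term is at most

$$
\Big(1-\frac1{2K+2}\Big)\mathsf R+C\sqrt{\mathsf D\mathsf R}.
$$

The second term is $\lesssim\psi\sqrt{\mathsf X\mathsf R}$.

For the third term, small $\vartheta$ gives $|N_{ki}|\le h_{ki}$, and so

$$
|w_k-w_i||N_{ki}|\le|F_{ki}-F_{ik}|+w_i|h_{ik}-h_{ki}| .
$$

Factor each difference as a difference of square roots times their sum. Cauchy–Schwarz and (24) then bound the third term by a constant times

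$$
\sqrt{\mathsf R}\,\Big(\sum_{i,k}\big(\sqrt{F_{ik}}-\sqrt{F_{ki}}\big)^2|x_i|^2+\mathsf S\Big)^{1/2}.
$$

The sum in parentheses is at most $2\mathsf J+\mathsf D$, because $|x_i|^2+|x_k|^2\le2|x_i||x_k|+|x_i-x_k|^2$.

Combining the three bounds gives

$$
\mathsf R\lesssim\psi^2\mathsf X+\mathsf D+\mathsf J+\mathsf S .
$$

Substitute (38) and, for small $\vartheta$, absorb the resulting multiple of $\mathsf R$ into the left side. We obtain

$$
\mathsf S+C_1\vartheta^2\mathsf R\le C_3\vartheta^2(\psi^2\mathsf X+\mathsf D+\mathsf J)
$$

for some $C_3=C_3(K)$. By (36), the left side of (35) is therefore at least

$$
\big(\tfrac1{24}-C_3\xi^2\vartheta^2\big)\mathsf D+\xi^2\big(\tfrac12-C_3\vartheta^2\big)\mathsf J-C_3\xi^2\psi^2\vartheta^2\mathsf X .
$$

The first two coefficients are nonnegative when $\xi\le1$ and $\vartheta$ is small. This proves (35), and with it part (i).

*Step 5: part (ii).* Take the alternating ring with $\tau k_{\mathrm P}=(\psi\vartheta)^{-2}$. With $\delta=\tanh g$, we have $\psi\vartheta=2\delta/(1+\delta^2)$, so

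$$
\tau k_{\mathrm P}=\frac{(1+\delta^2)^2}{4\delta^2}>\frac{1+\delta^4}{4\delta^2}.
$$

By Proposition 1, we can fix $n$ so that (14) has an eigenvalue with positive real part.

Set $\tau_{\mathrm Q_i}=\tau$ and $k_{\mathrm Q_i}=k_{\mathrm Q}$, and multiply the rows (28) of $M_0(s)$ by $k_{\mathrm Q}$. The determinant becomes a polynomial in $s$ and $k_{\mathrm Q}$. At $k_{\mathrm Q}=0$, it is a nonzero multiple of $(\tau s+1)^n$ times the characteristic polynomial of (14). The unstable root therefore persists for all small $k_{\mathrm Q}>0$.

For $\psi\le\vartheta\le\frac12$, the ring has $|B_{ik}|\le2$ and $1\le\ell_i\le3$. Each node has one lossy line, so (a) holds and $L\psi^2\vartheta^2\le3$. Finally, $q_i\to\infty$ and $\tau q_i/m_i\to1$ as $k_{\mathrm Q}\to0$. Hence (b) and (c) hold for small $k_{\mathrm Q}$. $\square$
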